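# One completely positive factorization for all borders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bordering extends a completely positive factorization of an $n\times n$ block to a matrix with one more row and column. In general, the factorization needed depends on the border. We show that every completely positive block has a single factorization which extends to all its completely positive borderings, once the new diagonal entry is multiplied by $n^22^n$. Some blocks require a multiplier of at least $\tau^n/n^3$, where $\tau$ is the golden ratio. For blocks of fixed rank $d$, the worst-case multiplier has exact order $n^{\lfloor (d-1)/2\rfloor}$.

**Key words.** Completely positive matrix, bordering, minimal zeros, Upper Bound Theorem.

## 1 Introduction

A symmetric matrix $X$ is *completely positive* if $X=F^\top F$ for a possibly rectangular matrix $F$ without negative entries; we then call $F$ a *cp factor* of $X$. The standard reference is [2]. Many hard optimization problems are linear problems over the cone of these matrices [5], and their solutions are read off a cp factor. So it is of interest whether a factor, once found, can be reused when the matrix grows.

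Let us fix the notation. Vectors are columns and set in boldface. The zero vector is $\mathbf o$, the zero matrix is $O$, the unit vectors are $\mathbf e_i$, their sum is $\mathbf e$, and $\Delta=\{\mathbf u\in\mathbb R^n_+:\mathbf e^\top\mathbf u=1\}$. Inequalities and the positive part $t_+=\max\{0,t\}$ are understood entrywise, and $\operatorname{supp}\mathbf u=\{i:u_i\neq0\}$. We write $\langle M,Z\rangle=\operatorname{trace}(MZ)$ for symmetric matrices, $\|\cdot\|$ for the Euclidean and the Frobenius norm, and $X^+$ for the Moore/Penrose inverse. The cones of positive-semidefinite and of completely positive matrices are $\mathcal P$ and $\mathcal C$. Finally, $\tau=(1+\sqrt5)/2$.

We consider the borderings
$$Y(\mathbf x)=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{bmatrix}\tag{1}$$
of a fixed $n\times n$ block $X\in\mathcal C\setminus\{O\}$. Salce and Zanardo [12] obtain a cp factor of $Y(\mathbf x)$ by adding a column to a suitable cp factor of $X$, which depends on $\mathbf x$. Bomze [3] points out that the factor at hand need not be a suitable one, and supplies a second, upper block-triangular extension rule. For $n=2$ he shows that the two rules together treat all completely positive borderings from one and the same factor [3, Section 6].

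This raises the question whether, in higher orders, *the factor of $X$ can be chosen before the border is known*. Taken literally, this fails already for $n=3$. We therefore allow the corner entry in (1) to be raised from $1$ to $\sigma$. Let $\sigma(X)$ be the infimum of those $\sigma$ for which a single cp factor of $X$ then extends, unchanged, to every border with $Y(\mathbf x)\in\mathcal C$. A priori, $\sigma(X)$ might be infinite, or blow up near the boundary of $\mathcal C$. Our main result is that its supremum $\sigma_n$ over all blocks of order $n\ge2$ satisfies
$$\frac{\tau^n}{n^3}\le\sigma_n\le n^22^n .\tag{2}$$

After some preparation in Section 2, we prove the upper bound in Section 3. It follows from a structural statement: $X$ has one cp factor $F$ such that every other one equals $CF$, with a *nonnegative* matrix $C$ whose norm is bounded in terms of $n$ alone. Section 4 contains the lower bound, which holds on an open set of blocks, and the exact order $n^{\lfloor(d-1)/2\rfloor}$ for fixed rank $d$. We do not determine the base of the exponential growth of $\sigma_n$. However, Section 5 shows that the base is exactly $\tau$ among those blocks whose doubly nonnegative borderings all become completely positive when the corner entry is multiplied by $n^2$. In Section 6 we calculate $\sigma(X)$ for two explicit families. Section 7 shows that adding upper block-triangular rules does not remove the exponential growth, and that the rule of [3, Theorem 3.1] on its own admits no uniform bound, even for $n=3$.

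## 2 Motivation and preliminaries

Throughout, $d$ is the rank of $X$. We use three sets of borders:
$$\begin{aligned}\mathcal S(X)&=\{\mathbf x\in\mathbb R^n_+:X-\mathbf x\mathbf x^\top\in\mathcal C\},\\ \mathcal B(X)&=\{\mathbf x\in\mathbb R^n_+:Y(\mathbf x)\in\mathcal C\},\\ \mathcal D(X)&=\{\mathbf x\in\mathbb R^n_+:X-\mathbf x\mathbf x^\top\in\mathcal P\}.\end{aligned}$$
They are compact, and Schur complementation gives $\mathcal S(X)\subseteq\mathcal B(X)\subseteq\mathcal D(X)$. The last set consists of the borders for which $Y(\mathbf x)$ is doubly nonnegative.

If $F$ is a cp factor of $X$, and $\mathbf y\ge\mathbf o$ solves $F^\top\mathbf y=\mathbf x$ with $\mathbf y^\top\mathbf y\le\sigma$, then
$$\begin{bmatrix}\sigma&\mathbf x^\top\\ \mathbf x&X\end{bmatrix}=H^\top H\quad\text{with}\quad H=\begin{bmatrix}\sqrt{\sigma-\mathbf y^\top\mathbf y}&\mathbf o^\top\\ \mathbf y&F\end{bmatrix}\ge O.\tag{3}$$
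Given $F$, finding such a $\mathbf y$ is a convex quadratic problem. Put
$$\mathcal L(F)=\{F^\top\mathbf y:\mathbf y\ge\mathbf o,\ \|\mathbf y\|\le1\}.$$
The characterization in [12, Prop. 1.4] can then be written as
$$\mathcal B(X)=\bigcup\{\mathcal L(F_0):F_0\text{ is a cp factor of }X\}.\tag{4}$$
One inclusion is (3) with $\sigma=1$. For the other, split off the first column of a cp factor of $Y(\mathbf x)$.

We say that a cp factor $F$ of $X$ *works with slack $\sigma$* if $\mathcal B(X)\subseteq\sqrt\sigma\,\mathcal L(F)$, that is, if (3) applies to all $\mathbf x\in\mathcal B(X)$. Thus
$$\sigma(X)=\inf\{\sigma>0:\text{some cp factor of }X\text{ works with slack }\sigma\}.$$
A similar parameter, measured against $\mathcal D(X)$ instead of $\mathcal B(X)$, governs the simulations in [3].

The set $\mathcal L(F)$ is compact and convex, with
$$\max\{\mathbf w^\top\mathbf x:\mathbf x\in\mathcal L(F)\}=\|(F\mathbf w)_+\|.\tag{5}$$
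By separation, $F$ works with slack $\sigma$ if and only if
$$(\mathbf w^\top\mathbf x)_+^2\le\sigma\,\|(F\mathbf w)_+\|^2\quad\text{for all }\mathbf w\in\mathbb R^n,\ \mathbf x\in\mathcal B(X).\tag{6}$$

Let $F_1,\dots,F_k$ be cp factors of $X$, and let $\lambda_i\ge0$ sum to one. Stacking the matrices $\sqrt{\lambda_i}F_i$ gives a cp factor $F$ with
$$\|(F\mathbf w)_+\|^2=\sum_i\lambda_i\|(F_i\mathbf w)_+\|^2.\tag{7}$$
In particular, if $k$ factors suffice in the union (4), then $\sigma(X)\le k$. So our lower bounds also apply to the length of any list of factors that treats all borders without slack.

We first observe that some slack is needed unless the factorization is unique; for the uniqueness problem see [14]. Call two cp factors *equivalent* if they agree up to row order after zero rows are deleted and parallel rows $\alpha\mathbf f^\top,\beta\mathbf f^\top$ are merged into $\sqrt{\alpha^2+\beta^2}\,\mathbf f^\top$.

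**Proposition 2.1** *A cp factor $F$ of $X$ works with slack one if and only if every cp factor of $X$ is equivalent to $F$.*

**Proof.** By (5), equivalent factors have the same set $\mathcal L$, so sufficiency follows from (4). Conversely, let $\mathcal L(F_0)\subseteq\mathcal L(F)$. Then $\|(F_0\mathbf w)_+\|^2\le\|(F\mathbf w)_+\|^2$ for all $\mathbf w$. Adding the inequalities for $\mathbf w$ and $-\mathbf w$ gives $\mathbf w^\top X\mathbf w$ on both sides, so equality holds throughout.

After deleting and merging, distinct rows $\mathbf f^\top$ define distinct hyperplanes $\mathbf f^\perp$, because the rows are nonnegative. The Hessian of $\mathbf w\mapsto\|(F\mathbf w)_+\|^2$ is locally constant off these hyperplanes and jumps by $2\mathbf f\mathbf f^\top$ across $\mathbf f^\perp$. Hence this function determines the rows. □

Both bounds in (2) use a classical property of convex cones. Let $\mathcal F\subseteq\mathcal C$ be a closed convex cone of dimension $\nu\ge1$. Call a symmetric matrix $M$ *positive on $\mathcal F$* if $\langle M,Z\rangle>0$ for all $Z\in\mathcal F\setminus\{O\}$. For such $M$ put
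$$\chi(M)=\int_{\mathcal F}e^{-\langle M,T\rangle}\,dT,\qquad X_M=\frac1{\chi(M)}\int_{\mathcal F}T\,e^{-\langle M,T\rangle}\,dT\in\mathcal F,$$
with Lebesgue measure on the span of $\mathcal F$. Here $\chi$ is the characteristic function of Koecher and Vinberg, see [7, 15]. Part (a) below is a form of the Minkowski–Radon inequality for centroids. We include a proof for convenience.

**Lemma 2.1**

*(a) We have $\langle M,X_M\rangle=\nu$, and $X_M-Z\in\mathcal F$ for all $Z\in\mathcal F$ with $\langle M,Z\rangle\le1$.*

*(b) Every $X$ in the relative interior of $\mathcal F$ equals $X_M$ for some $M$ positive on $\mathcal F$.*

**Proof.** The gradient of $\ln\chi$ at $M$ is $-X_M$. So the first claim follows by differentiating $\chi(tM)=t^{-\nu}\chi(M)$ at $t=1$. For $t>0$ we have $tZ+\mathcal F\subseteq\mathcal F$, and therefore
$$X_M-e^{-t\langle M,Z\rangle}(X_M+tZ)=\frac1{\chi(M)}\int_{\mathcal F\setminus(tZ+\mathcal F)}T\,e^{-\langle M,T\rangle}\,dT\in\mathcal F.$$
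Dividing by $t$ and letting $t\searrow0$ gives $\langle M,Z\rangle X_M-Z\in\mathcal F$. Adding $(1-\langle M,Z\rangle)X_M$ yields (a).

For (b), minimize $\langle M,X\rangle+\ln\chi(M)$ over those $M\in\operatorname{span}\mathcal F$ which are positive on $\mathcal F$. They form a nonempty open cone in this span. A boundary point of this cone is orthogonal to a ray of $\mathcal F$, so the integral defining $\chi$ diverges there. By Fatou's lemma, the objective tends to infinity at the boundary. It also does so as $\|M\|\to\infty$, because $\langle M,X\rangle\ge c\|M\|$ and $\chi(M)\ge c\|M\|^{-\nu}$ for some $c>0$. Hence a minimizer exists, and stationarity means $X=X_M$. □

We also need McMullen's Upper Bound Theorem [10]: among all polytopes with given dimension and number of facets, the dual cyclic polytope has the most faces of each dimension. Consequently, for $1\le d\le n$, a pointed $d$-dimensional polyhedral cone with at most $n$ facets has at most
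$$V(n,d)=\binom{n-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}+\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor-1}\tag{8}$$
extreme rays, and this number is attained. Every vertex of a dual cyclic $(d-1)$-polytope lies in $2^{d-1}$ faces, so such a cone has at most $2^{d-1}V(n,d)$ nonzero faces.

The Fibonacci numbers satisfy $\Phi_{m+1}=\sum_j\binom{m-j}{j}$. Summing the expression (8) over $1\le d\le n+1$ therefore gives $\Phi_{n+1}+\Phi_{n-1}+2\Phi_n=\Phi_{n+3}$, where the last term of the sum equals $2$. With an easy induction we obtain
$$\tau^n\le\sum_{d=1}^nV(n,d)=\Phi_{n+3}-2\le2\tau^n\quad\text{for }n\ge2.\tag{9}$$

## 3 A factor that generates all others

Two factors of $X$ with equally many rows differ by an orthogonal matrix, a fact used algorithmically in [6]. An orthogonal matrix does not in general preserve the condition $\mathbf y\ge\mathbf o$ in (3). What we need is a nonnegative transition matrix of controlled norm.

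Let $\mathcal J$ be the family of supports of all nonzero rows of all cp factors of $X$, and let $N=|\mathcal J|$. These rows lie in the $d$-dimensional cone $\operatorname{im}X\cap\mathbb R^n_+$, which has at most $n$ facets and whose faces correspond to the supports of its elements. Hence
$$N\le\min\{2^n-1,\ 2^{d-1}V(n,d)\}.\tag{10}$$

**Theorem 3.1** *Let $X\in\mathcal C\setminus\{O\}$ have rank $d$. Then $X$ has a cp factor $F$ with at most $N+\binom{d+1}2$ rows such that*

*(a) every cp factor $F_0$ of $X$ can be written as $F_0=CF$ with $C\ge O$ and $\|C\|^2\le\binom{d+1}2N$;*

*(b) $F$ works with slack $\binom{d+1}2N$.*

**Proof.** Let $\mathcal F$ be the smallest face of $\mathcal C$ containing $X$. It is closed, and $X$ lies in its relative interior. The range of each of its members is contained in $\operatorname{im}X$, so $\nu=\dim\mathcal F\le\binom{d+1}2$. By Lemma 2.1(b), $X=X_M$ for some $M$ positive on $\mathcal F$. Consider the closed, possibly nonconvex cone
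$$\mathcal R=\{\mathbf f\in\mathbb R^n_+:\mathbf f\mathbf f^\top\in\mathcal F\}.$$
Since $\mathcal F$ is a face, $\mathcal R$ contains the rows of all cp factors of $X$. Conversely, if $\mathbf f\in\mathcal R$, then $X-t\,\mathbf f\mathbf f^\top\in\mathcal F$ for small $t>0$, so a positive multiple of $\mathbf f$ is such a row. Thus $\mathcal J$ is the family of supports in $\mathcal R\setminus\{\mathbf o\}$. On this set the quadratic form $q(\mathbf f)=\mathbf f^\top M\mathbf f$ is positive.

*Step 1: convexity within a support.* We have
$$\mathbf f,\mathbf g\in\mathcal R\ \text{ and }\ \mathbf f\ge\mathbf g\quad\Longrightarrow\quad\mathbf f-\mathbf g\in\mathcal R,\tag{11}$$
because $\mathcal F$ is a face and
$$(\mathbf f-\mathbf g)(\mathbf f-\mathbf g)^\top+(\mathbf f+\mathbf g)(\mathbf f+\mathbf g)^\top=2\mathbf f\mathbf f^\top+2\mathbf g\mathbf g^\top\in\mathcal F.$$
For $J\in\mathcal J$ let $\mathcal R_J=\{\mathbf g\in\mathcal R:\operatorname{supp}\mathbf g\subseteq J\}$. Given $\mathbf g,\mathbf h\in\mathcal R_J$, take $\mathbf f\in\mathcal R$ with support $J$, scaled so that $\mathbf f\ge\mathbf g+\mathbf h$. Three applications of (11) show that $\mathbf f-\mathbf g$, then $\mathbf f-\mathbf g-\mathbf h$, and finally $\mathbf g+\mathbf h=\mathbf f-(\mathbf f-\mathbf g-\mathbf h)$ belong to $\mathcal R$. Hence $\mathcal R_J$ is a closed convex cone.

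*Step 2: one vector for each support.* Let $\mathbf u_J$ minimize $q$ over the compact convex set $\mathcal R_J\cap\Delta$. First-order optimality gives $\mathbf u_J^\top M\mathbf h\ge q(\mathbf u_J)>0$ for all $\mathbf h$ in this set. So $\mathbf g_J=\mathbf u_J/\sqrt{q(\mathbf u_J)}\in\mathcal R_J$ satisfies
$$q(\mathbf g_J)=1\quad\text{and}\quad\mathbf g_J^\top M\mathbf h\ge0\ \text{ for all }\mathbf h\in\mathcal R_J.\tag{12}$$
We claim that every $\mathbf f\in\mathcal R$ has a representation
$$\mathbf f=\sum_{J\in\mathcal J,\ J\subseteq\operatorname{supp}\mathbf f}a_J\,\mathbf g_J\quad\text{with}\quad a_J\ge0,\quad\sum_Ja_J^2\le q(\mathbf f).\tag{13}$$
This is trivial for $\mathbf f=\mathbf o$. Otherwise let $J=\operatorname{supp}\mathbf f$, and let $a_J>0$ be the largest number such that $\mathbf h=\mathbf f-a_J\mathbf g_J\ge\mathbf o$. Then $\mathbf h\in\mathcal R_J$ by (11), and its support is strictly smaller than $J$. By (12),
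$$q(\mathbf f)=a_J^2+2a_J\,\mathbf g_J^\top M\mathbf h+q(\mathbf h)\ge a_J^2+q(\mathbf h).$$
Induction on the size of the support proves (13).

*Step 3: the factor.* The matrix $Z=\frac1N\sum_J\mathbf g_J\mathbf g_J^\top\in\mathcal F$ satisfies $\langle M,Z\rangle=1$. So $X-Z\in\mathcal F$ by Lemma 2.1(a). By Carathéodory's theorem in $\mathcal F$, this difference has a cp factor with at most $\nu$ rows. Appending the $N$ rows $\mathbf g_J^\top/\sqrt N$ gives a cp factor $F$ of $X$.

Now let $F_0$ be any cp factor of $X$, with rows $\mathbf f_k^\top$. Represent $\mathbf f_k$ as in (13), with coefficients $a_{kJ}$. Put $C_{kJ}=\sqrt N\,a_{kJ}$, and let all other entries of $C$ be zero. Then $F_0=CF$ and
$$\|C\|^2\le N\sum_kq(\mathbf f_k)=N\langle M,X\rangle=N\nu,$$
which proves (a). For (b), use (4) to write $\mathbf x\in\mathcal B(X)$ as $F_0^\top\mathbf y_0$ with $\mathbf y_0\ge\mathbf o$ and $\|\mathbf y_0\|\le1$. Then $\mathbf y=C^\top\mathbf y_0\ge\mathbf o$ satisfies $F^\top\mathbf y=\mathbf x$ and $\|\mathbf y\|^2\le N\nu$. □

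The reduction of supports in Step 2 resembles the decomposition of a zero of a copositive matrix into minimal zeros [8]. The additional point is the choice (12), which prevents any growth of the coefficients. We make no claim that $F$ can be computed efficiently. Indeed, it may need exponentially many rows, as we show next.

## 4 Exponential slack is necessary

Let $A$ be *copositive*, i.e., symmetric with $\mathbf u^\top A\mathbf u\ge0$ on $\mathbb R^n_+$. By a *zero* of $A$ we mean a vector $\mathbf u\in\Delta$ with $\mathbf u^\top A\mathbf u=0$. It is *minimal* if no zero has a support strictly contained in $\operatorname{supp}\mathbf u$. By [8, Lemma 3.5], a minimal zero $\mathbf v$ is the only zero whose support is contained in $\operatorname{supp}\mathbf v$.

**Theorem 4.1** *Let $A$ be copositive with $z\ge1$ minimal zeros, and let $\nu$ be the dimension of $\mathcal F=\{Z\in\mathcal C:\langle A,Z\rangle=0\}$. Let $X=X_M\in\mathcal F$ with $M=\mathbf e\mathbf e^\top$. Then*

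*(a) $\sigma(X)\ge z/\nu$, and every cp factor of $X$ which works with some finite slack has at least $z$ rows;*

*(b) if $0<\sigma<z/\nu$, then $\sigma(X+E)\ge\sigma$ for all $E\in\mathcal C$ of sufficiently small norm.*

**Proof.** Let $\mathbf v_1,\dots,\mathbf v_z$ be the minimal zeros. By Lemma 2.1(a), $\mathbf e^\top X\mathbf e=\nu$ and $X-\mathbf v_j\mathbf v_j^\top\in\mathcal C$. Hence $\mathbf v_j\in\mathcal B(X+E)$ for all $E\in\mathcal C$.

Suppose that $E_k\to O$ in $\mathcal C$, and that for each $k$ a cp factor $F_k$ of $X+E_k$ works with slack $\sigma$. Define a measure $\mu_k$ on $\Delta$ by placing the mass $(\mathbf e^\top\mathbf f)^2$ at $\mathbf f/\mathbf e^\top\mathbf f$, for each nonzero row $\mathbf f^\top$ of $F_k$. Then $\int\mathbf u\mathbf u^\top d\mu_k=X+E_k$, so the total masses tend to $\nu$. A subsequence converges weakly to a measure $\mu$ of mass $\nu$ with $\int\mathbf u^\top A\mathbf u\,d\mu=\langle A,X\rangle=0$. Thus $\mu$ is concentrated on the zeros of $A$. Passing to the limit in (6), we get
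$$(\mathbf w^\top\mathbf v_j)_+^2\le\sigma\int(\mathbf w^\top\mathbf u)_+^2\,d\mu\quad\text{for all }\mathbf w\in\mathbb R^n.$$
Insert $\mathbf w=\mathbf e-t\sum_{i\notin\operatorname{supp}\mathbf v_j}\mathbf e_i$ and let $t\to\infty$. Dominated convergence gives
$$1\le\sigma\,\mu(\{\mathbf u\in\Delta:\operatorname{supp}\mathbf u\subseteq\operatorname{supp}\mathbf v_j\})=\sigma\,\mu(\{\mathbf v_j\}).$$
Summing over $j$ yields $z\le\sigma\nu$, which proves (b). For (a), take $E_k=O$ and $F_k=F$. Then $\mu(\{\mathbf v_j\})>0$ also shows that $F$ has a nonzero row parallel to each $\mathbf v_j^\top$. □

**Corollary 4.1** *Let $\sigma_{n,d}$ be the supremum of $\sigma(X)$ over all $X\in\mathcal C$ of order $n$ and rank $d$.*

*(a) For $1\le d\le n$,*
$$\binom{d+1}2^{-1}V(n,d)\le\sigma_{n,d}\le\binom{d+1}2\,2^{d-1}\,V(n,d).$$
*In particular, $\sigma_{n,d}=\Theta(n^{\lfloor(d-1)/2\rfloor})$ as $n\to\infty$ for fixed $d$.*

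*(b) For $n\ge2$ the bounds (2) hold. Moreover, $\sigma(X)\ge\tau^n/n^3$ on a nonempty open subset of the interior of $\mathcal C$.*

**Proof.** The upper bounds follow from Theorem 3.1 and (10).

For the lower bounds, choose an $n\times d$ matrix $P$ such that the cone $\{\mathbf u\in\mathbb R^d:P\mathbf u\ge\mathbf o\}$ is pointed, has dimension $d$, and has $V(n,d)$ extreme rays. Then $P$ maps this cone isomorphically onto $K=W\cap\mathbb R^n_+$, where $W=\operatorname{im}P$. Let $A$ be the orthoprojector onto $W^\perp$. Its zeros form the polytope $K\cap\Delta$, and its minimal zeros are the $V(n,d)$ vertices $\mathbf v_j$ of this polytope. Further,
$$\mathcal F=\{Z\in\mathcal C:\operatorname{im}Z\subseteq W\},\tag{14}$$
so $\nu\le\binom{d+1}2$. The matrix $X$ of Theorem 4.1 has range $W$, since $X-\mathbf v_j\mathbf v_j^\top\in\mathcal P$ for all $j$. This proves (a).

By (9), some $d$ has $V(n,d)\ge\tau^n/n$, and then $z/\nu>\tau^n/n^3$. Now (b) follows from Theorem 4.1(b), with $E$ ranging over the small matrices in the interior of $\mathcal C$. □

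## 5 When the golden ratio is exact

Define
$$\kappa(X)=\inf\{\kappa>0:\mathcal D(X)\subseteq\sqrt\kappa\,\mathcal B(X)\}.$$
This is the multiplier of the corner entry which makes all doubly nonnegative borderings of $X$ completely positive, when each may use its own factorization. The infimum is attained if it is finite. We show that blocks with moderate $\kappa(X)$ cannot be much worse than those of Corollary 4.1.

The proof borrows two standard tools of conic integral geometry: the facewise decomposition of a projected Gaussian vector [1, 11], and Crofton's interpretation of solid angles by random sections [13].

**Theorem 5.1** *If $X\in\mathcal C\setminus\{O\}$ has order $n\ge2$ and rank $d$, and $\kappa(X)<\infty$, then*
$$\sigma(X)\le\kappa(X)\sum_{k=1}^d(d+1-k)\,V(n,k)\le2n\,\tau^n\,\kappa(X).$$

**Proof.** Equip $W=\operatorname{im}X$ with the inner product $(\mathbf u,\mathbf v)=\mathbf u^\top X^+\mathbf v$ and its norm $|\cdot|$. All metric notions in this proof refer to this inner product. With $K=W\cap\mathbb R^n_+$ we have $\mathcal D(X)=\{\mathbf x\in K:|\mathbf x|\le1\}$. For each nonzero face $\Gamma$ of $K$, including $K$, let $\mu_\Gamma$ be the standard Gaussian measure of $\operatorname{span}\Gamma$, restricted to $\Gamma$ without renormalization. Put $\mu=\sum_\Gamma\mu_\Gamma$.

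*Step 1.* We claim that
$$(\mathbf w,\mathbf x)_+^2\le2\int(\mathbf w,\mathbf u)_+^2\,d\mu(\mathbf u)\quad\text{for all }\mathbf w\in W,\ \mathbf x\in\mathcal D(X).\tag{15}$$
Let $\mathbf p$ be the point of $K$ nearest to $\mathbf w$. Then $(\mathbf w-\mathbf p,\cdot)$ is nonpositive on $K$ and vanishes at $\mathbf p$. Hence $(\mathbf w,\mathbf x)\le|\mathbf p|$, and
$$K_0=\{\mathbf u\in K:(\mathbf w-\mathbf p,\mathbf u)=0\}$$
is a face of $K$ containing $\mathbf p$.

Let $\boldsymbol\xi$ be standard Gaussian in $W$, and let $\boldsymbol\eta$ be the point of $K_0$ nearest to it. Since $(\boldsymbol\xi-\boldsymbol\eta,\mathbf p)\le0$, we have $(\mathbf w,\boldsymbol\eta)=(\mathbf p,\boldsymbol\eta)\ge(\mathbf p,\boldsymbol\xi)$. Therefore
$$\mathbb E\,(\mathbf w,\boldsymbol\eta)_+^2\ge\mathbb E\,(\mathbf p,\boldsymbol\xi)_+^2=\tfrac12|\mathbf p|^2.$$
Whenever $\boldsymbol\eta$ lies in the relative interior of a nonzero face $\Gamma$ of $K_0$, it equals the orthogonal projection of $\boldsymbol\xi$ onto $\operatorname{span}\Gamma$. This projection is standard Gaussian in $\operatorname{span}\Gamma$. So this event contributes at most $\int(\mathbf w,\mathbf u)_+^2\,d\mu_\Gamma$ to the expectation on the left. Summing over $\Gamma$ proves (15).

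*Step 2.* We claim that
$$2\int|\mathbf u|^2\,d\mu\le\sum_{k=1}^d(d+1-k)\,V(n,k).\tag{16}$$
Length and direction of a standard Gaussian vector are independent, so $\int|\mathbf u|^2d\mu_\Gamma=(\dim\Gamma)\,\mu_\Gamma(\Gamma)$.

Let $L$ be a uniformly distributed $k$-dimensional subspace of $W$, and let $\Gamma$ be a face of dimension $d+1-k$. Almost surely $L+\operatorname{span}\Gamma=W$, and the line $L\cap\operatorname{span}\Gamma$ is uniformly distributed in $\operatorname{span}\Gamma$. As $\Gamma$ is pointed, this line meets the relative interior of $\Gamma$ with probability $2\mu_\Gamma(\Gamma)$. In this event $\Gamma\cap L$ is an extreme ray of $K\cap L$, and different faces $\Gamma$ give different rays. Moreover, $L$ then meets the interior of $K$ in $W$, because $L+\operatorname{span}\Gamma=W$. So $K\cap L$ is a pointed $k$-dimensional cone with at most $n$ facets. Taking expectations and using (8), we obtain
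$$2\sum_{\dim\Gamma=d+1-k}\mu_\Gamma(\Gamma)\le V(n,k),$$
and (16) follows.

*Step 3.* Fix $\varepsilon>0$. Triangulate $K$ into finitely many simplicial cones, so thin that any two unit generators of the same cone have inner product at least $1/(1+\varepsilon)$. Let $\mathbf g_1,\dots,\mathbf g_s$ be all these unit generators. The triangulation represents each $\mathbf u\in K$ as $\sum_ia_i(\mathbf u)\mathbf g_i$, with piecewise linear functions $a_i\ge0$ whose sum $a$ satisfies $a(\mathbf u)^2\le(1+\varepsilon)|\mathbf u|^2$. By the Cauchy–Schwarz inequality,
$$(\mathbf w,\mathbf u)_+^2\le a(\mathbf u)\sum_ia_i(\mathbf u)\,(\mathbf w,\mathbf g_i)_+^2.$$
Put $\lambda_i=\int a\,a_i\,d\mu$ and $\Lambda=\sum_i\lambda_i\le(1+\varepsilon)\int|\mathbf u|^2d\mu$.

Write $\kappa=\kappa(X)$. Since $\mathbf g_i\in\mathcal D(X)$, by (4) there is a cp factor $F_i$ of $X$ with $\mathbf g_i\in\sqrt\kappa\,\mathcal L(F_i)$. Stack the matrices $\sqrt{\lambda_i/\Lambda}\,F_i$ to a cp factor $F$. For $\mathbf w\in\mathbb R^n$ we have $\mathbf w^\top\mathbf u=(X\mathbf w,\mathbf u)$ on $W$. Thus (15), (5) and (7) give, for all $\mathbf x\in\mathcal D(X)$,
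$$(\mathbf w^\top\mathbf x)_+^2\le2\sum_i\lambda_i(\mathbf w^\top\mathbf g_i)_+^2\le2\kappa\sum_i\lambda_i\|(F_i\mathbf w)_+\|^2=2\kappa\Lambda\,\|(F\mathbf w)_+\|^2.$$
By (6), $F$ works with slack $2\kappa\Lambda$. Let $\varepsilon\searrow0$ and apply (16) and (9). □

**Corollary 5.1** *For $n\ge2$, the supremum of $\sigma(X)$ over all blocks of order $n$ with $\kappa(X)\le n^2$ lies between $\tau^n/n^3$ and $2n^3\tau^n$.*

**Proof.** It remains to check that the blocks $X$ constructed in the proof of Corollary 4.1(a) satisfy $\kappa(X)\le n^2$. If $\mathbf x\in\mathcal D(X)$, then $\mathbf x\mathbf x^\top\in\mathcal F$ by (14), and $(\mathbf e^\top\mathbf x)^2\le\mathbf e^\top X\mathbf e=\nu$. Lemma 2.1(a) gives $\mathbf x/\sqrt\nu\in\mathcal S(X)$. So $\kappa(X)\le\nu\le n^2$. □

Theorem 5.1 does not supersede Theorem 3.1, because $\kappa(X)$ can be infinite. For instance, $X=\sum_{i=1}^5(\mathbf e_i+\mathbf e_{i+1})(\mathbf e_i+\mathbf e_{i+1})^\top$, with indices modulo 5, is nonsingular and orthogonal to the copositive Horn matrix, which has unit diagonal [2]. So no cp factor of $X$ has a nonzero row parallel to $\mathbf e_1^\top$. By (4), no positive multiple of $\mathbf e_1$ lies in $\mathcal B(X)$, whereas small multiples lie in $\mathcal D(X)$.

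## 6 Explicit slack for two families

We begin with nonsingular blocks of order two, scaled to unit diagonal.

**Proposition 6.1** *If $X=\begin{bmatrix}1&a\\a&1\end{bmatrix}$ with $0\le a<1$, then $\sigma(X)=1+a$.*

**Proof.** Both vectors $\sqrt{1-a^2}\,\mathbf e_i$ lie in $\mathcal S(X)$. Apply (6) to them with $\mathbf w=[1,-1]^\top$ and with $-\mathbf w$, respectively. Adding the two inequalities gives $2(1-a^2)\le\sigma\,\mathbf w^\top X\mathbf w=2\sigma(1-a)$. So $\sigma(X)\ge1+a$.

Conversely, let $F$ have the rows $\sqrt a\,\mathbf e^\top$, $\sqrt{1-a}\,\mathbf e_1^\top$ and $\sqrt{1-a}\,\mathbf e_2^\top$. We verify (6) with $\sigma=1+a$. This is trivial for $\mathbf w\le\mathbf o$, and for $\mathbf w\ge\mathbf o$ it follows from $(\mathbf w^\top\mathbf x)^2\le\mathbf w^\top X\mathbf w$. By symmetry and scaling, only $\mathbf w=[1,-s]^\top$ with $s>0$ remains. Here $\|(F\mathbf w)_+\|^2=1-a+a(1-s)_+^2$. With $t=\min\{s,a\}$ we get
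$$(\mathbf w^\top\mathbf x)_+^2\le(x_1-tx_2)^2\le1-2at+t^2=1-a^2+(a-s)_+^2.$$
Since $a-s\le a(1-s)$, this is at most $(1+a)\|(F\mathbf w)_+\|^2$. □

The second family exhibits exponential slack with entries in $\{0,1,2\}$.

**Proposition 6.2** *Let $m\ge1$ be such that a Hadamard matrix of order $m+1$ exists. Let $n=2m$ and*
$$X=\mathbf e\mathbf e^\top+I_m\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
*Then $X\in\mathcal C$ and $\sigma(X)=2^m/(m+1)$.*

**Proof.** For $\mathbf s\in\{-1,1\}^m$ let $\mathbf v_{\mathbf s}=\frac12(\mathbf e+\mathbf s\otimes[1,-1]^\top)\in\{0,1\}^n$. The $2^m$ rows $2^{1-m/2}\mathbf v_{\mathbf s}^\top$ form a cp factor $F$ of $X$.

Let $F_0$ be any cp factor. By the zero pattern and the range of $X$, each row $\mathbf f^\top$ of $F_0$ satisfies $f_{2i-1}f_{2i}=0$, and $f_{2i-1}+f_{2i}$ does not depend on $i$. So $F_0$ is equivalent to a factor with rows $\sqrt{p_{\mathbf s}}\,\mathbf v_{\mathbf s}^\top$. From $\mathbf e^\top X\mathbf e=4m^2$ we get $\sum p_{\mathbf s}=4$. Next, $\mathbf e$ and $\mathbf s\otimes[1,-1]^\top$ are orthogonal eigenvectors of $X$ with eigenvalues $2m$ and $2$. Hence $\mathbf v_{\mathbf s}^\top X^+\mathbf v_{\mathbf s}=(m+1)/4$, which forces $p_{\mathbf s}\le4/(m+1)$. Consequently
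$$\|(F_0\mathbf w)_+\|^2\le\frac{2^m}{m+1}\|(F\mathbf w)_+\|^2\quad\text{for all }\mathbf w,$$
and $F$ works with slack $2^m/(m+1)$ by (4) and (5).

For the lower bound, given $F_0$, choose $\mathbf s$ with $p_{\mathbf s}\le4/2^m$. After sign changes, the Hadamard matrix has an all-ones first column and the first row $[1,\mathbf s^\top]$. Its rows $[1,\mathbf t^\top]$ yield a cp factor of $X$ with the rows $2\mathbf v_{\mathbf t}^\top/\sqrt{m+1}$. So $\mathbf x=2\mathbf v_{\mathbf s}/\sqrt{m+1}\in\mathcal B(X)$. By comparison of supports, only rows parallel to $\mathbf v_{\mathbf s}^\top$ can contribute to a nonnegative solution of $F_0^\top\mathbf y=\mathbf x$. Therefore $p_{\mathbf s}\|\mathbf y\|^2\ge4/(m+1)$, so that $\|\mathbf y\|^2\ge2^m/(m+1)$. □

For $n=30$, this block has a cp factor with only 16 rows. Yet any factor serving all borders needs slack at least 2048, and at least $2^{15}$ rows.

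## 7 Upper triangular blocks

The strategies proposed in [3] produce factors of the form
$$H=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf o&G\end{bmatrix}.$$
Such a cp factor of $Y(\mathbf x)$ exists exactly if $\mathbf x\in\mathcal S(X)$. Let us grant all these borders for free. Accordingly, let $\hat\sigma(X)\le\sigma(X)$ be the infimum of those $\sigma$ for which some cp factor $F$ of $X$ satisfies
$$\mathcal B(X)\subseteq\sqrt\sigma\,\big(\mathcal L(F)\cup\mathcal S(X)\big).\tag{17}$$

**Proposition 7.1** *For $X\in\mathcal C\setminus\{O\}$ and $X'=\begin{bmatrix}X&\mathbf o\\ \mathbf o^\top&1\end{bmatrix}$ we have $\hat\sigma(X')\ge\sigma(X)$. Hence for $n\ge2$, the supremum of $\hat\sigma$ over all blocks of order $n$ lies between $\sigma_{n-1}$ and $\sigma_n$.*

**Proof.** Let $F'$ satisfy (17) for $X'$. Its first $n$ columns form a cp factor $F$ of $X$. Take $\mathbf x\in\mathcal B(X)\setminus\{\mathbf o\}$ and $0<t<1$. Using (4) with a block-diagonal factor, we see that $\mathbf x'=[t\mathbf x^\top,\sqrt{1-t^2}]^\top\in\mathcal B(X')$. No positive multiple of $\mathbf x'$ lies in $\mathcal S(X')$, since the Schur complement would have a negative entry in its last column. So $\mathbf x'\in\sqrt\sigma\,\mathcal L(F')$, whence $t\mathbf x\in\sqrt\sigma\,\mathcal L(F)$. Now let $t\nearrow1$. □

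Together with Proposition 6.1 for $0<a<1$, this gives blocks of order three for which no single factor treats all borders by the two triangular strategies. So the observation of [3, Section 6] does not extend beyond order two.

One may still hope for an analogue of Theorem 3.1 for the upper triangular rule alone, if attention is restricted to borders in $\mathcal S(X)$. Given $F$, the sufficient condition of [3, Theorem 3.1] holds on
$$\mathcal U(F)=\Big\{\mathbf x\in\mathbb R^n_+:\ F^\top\mathbf y=\mathbf x\ \text{ and }\ \mathbf y\mathbf x^\top\le\big(1+\sqrt{1-\mathbf y^\top\mathbf y}\,\big)F\ \text{ for some }\mathbf y\text{ with }\|\mathbf y\|\le1\Big\}.$$
In the simulations of [3], which start from random factors, this rule succeeds much more often than (3). Nevertheless, it admits no bound in terms of the order, even for well-conditioned blocks.

**Theorem 7.1** *For $0<\varepsilon<1$ let*
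$$X_\varepsilon=\begin{bmatrix}3&1&1\\1&3&\varepsilon\\1&\varepsilon&3\end{bmatrix}.$$

*(a) We have $X_\varepsilon\in\mathcal C$ and $\sigma(X_\varepsilon)\le5$.*

*(b) If a cp factor $F$ of $X_\varepsilon$ satisfies $\mathcal S(X_\varepsilon)\subseteq\sqrt\sigma\,\mathcal U(F)$, then $12\sigma^2\ge\ln(1/\varepsilon)$.*

**Proof.** Symmetric, nonnegative, diagonally dominant matrices are completely positive [9]. This applies to $X_\varepsilon-I_3$, so some cp factor of $X_\varepsilon$ contains the three rows of $I_3$. Every $\mathbf x\in\mathcal B(X_\varepsilon)$ satisfies $\|\mathbf x\|^2\le\lambda_{\max}(X_\varepsilon)\le5$, and (a) follows.

For $s\in[\varepsilon,1]$ let $\mathbf x=[1,s,\varepsilon/s]^\top$. Then $X_\varepsilon-\mathbf x\mathbf x^\top$ is nonnegative and diagonally dominant, so $\mathbf x\in\mathcal S(X_\varepsilon)$. By the assumption in (b), there is a vector $\mathbf y$ with $F^\top\mathbf y=\mathbf x/\sqrt\sigma$ and $\mathbf y\mathbf x^\top\le2\sqrt\sigma\,F$. The first coordinate of the equation gives $1/\sqrt\sigma\le\sqrt3\,\|\mathbf y_+\|$. The last two columns of the inequality bound the entries of $\mathbf y_+$, and we obtain
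$$1\le12\sigma^2\sum_k\min\Big\{\frac{F_{k2}}s,\ \frac{sF_{k3}}\varepsilon\Big\}^2\quad\text{for all }s\in[\varepsilon,1].\tag{18}$$
For $b,c\ge0$ we have $\int_0^\infty\min\{b/s,\,cs\}^2\,\frac{ds}s=bc$. Integrating (18) over $[\varepsilon,1]$ against $ds/s$ therefore yields
$$\ln(1/\varepsilon)\le\frac{12\sigma^2}\varepsilon\sum_kF_{k2}F_{k3}=12\sigma^2.\qquad\square$$

We close with the gap left in (2). By Theorem 4.1, a bound $\sigma_n=O(c^n)$ with $c<2$ would imply that a copositive matrix of order $n$ has only $O(n^2c^n)$ minimal zeros. It would likewise bound the number of global solutions of a standard quadratic optimization problem, whenever this number is finite; see [4] for this counting problem. We know of no such bound with a base below two. In the other direction, Theorem 5.1 shows that blocks with a growth base above $\tau$ must have exponentially large or infinite $\kappa(X)$. Whether $\sigma_n^{1/n}\to\tau$ remains open.
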